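\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\pdim}{pdim}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}

\title{Every Metric Comes From Missing Data in $O(n\log n)$ Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to compare two incomplete data points is to take their Euclidean distance over the coordinates that both have. The algorithm {\sc MR-Missing} of Gilbert and Sonthalia computes these partial distances, repairs them into a metric, and embeds the result. We ask which distance matrices can arise in this way, and how many coordinates are needed to produce them.

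We show that every metric on $n$ points is exactly the partial distance matrix of an incomplete data set in dimension $O(n\log n)$, whatever the range of its distances. The logarithm is necessary, although neither rank nor parameter counting detects it: for almost every metric, the least dimension is $(\frac14+o(1))\,n\log_2 n$. Without the triangle inequality, the worst case dimension rises to $(\frac14+o(1))\,n^2$. If the entries are missing at random, then almost every metric needs exponential dimension.
\end{abstract}

\section{Introduction}

Dimension reduction methods such as {\sc Isomap}~\cite{TSL} see a data set only through its pairwise distances. Gilbert and Sonthalia~\cite{GS} use this fact to handle missing entries without filling them in. Their algorithm, {\sc MR-Missing}, measures each pair of points on the coordinates present in both. It then increases distances until the triangle inequality holds, using the algorithm {\sc IOMR-Fixed} of~\cite{GJ}, and passes the result to {\sc Isomap}.

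The repair step reacts to missing entries only when they break a triangle. However, missing entries can change the geometry without breaking anything. Consider the four points
\[
 (0,*),\qquad (1,0),\qquad (2,*),\qquad (1,2),
\]
where $*$ marks a missing entry. On shared coordinates, cyclically consecutive points are at distance $1$ and opposite points are at distance $2$. This is the shortest path metric of a four-cycle, so the repair step leaves it alone. No complete data set has these distances, because the second and fourth points would both be the midpoint of the first and third. We determine how far this phenomenon goes.

\subsection{Problem Set Up}

An incomplete data set consists of a matrix $X\in\R^{n\times d}$ and a \emph{mask} $Q\in\{0,1\}^{n\times d}$, where $Q_{ic}=1$ means that $X_{ic}$ is present. Its \emph{partial distance matrix} is
\[
 D(X,Q)_{ij}=\Big(\sum_{c=1}^d Q_{ic}Q_{jc}(X_{ic}-X_{jc})^2\Big)^{1/2}.
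\]
A \emph{dissimilarity} is a symmetric nonnegative matrix with zero diagonal. It is a \emph{metric} if it satisfies the triangle inequality. As in~\cite{GS}, distinct points may be at distance zero.

\begin{defn}
The \emph{partial dimension} $\pdim(D)$ of a dissimilarity $D$ is the least $d$ for which $D=D(X,Q)$ with $X$ and $Q$ of size $n\times d$. We write $\pdim_\epsilon(D)$ for the minimum of $\pdim(D')$ over all dissimilarities $D'$ with $\max_{i,j}|D_{ij}-D'_{ij}|\le\epsilon$.
\end{defn}

Giving each pair its own coordinate shows that $\pdim(D)\le\binom n2$. Counting parameters shows that almost every $D$ has $\pdim(D)\ge (n-1)/2$. Our problem is to find the truth between these bounds, both for the matrices that metric repair accepts unchanged and for those it has to fix. Gilbert and Sonthalia regard corrupted distances as a case covered by missing data, and the partial dimension is the number of coordinates that this reduction takes.

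\subsection{Previous work}

We have not found this question in the literature. Three lines of work are close to it.\\

\noindent\textbf{Partial distances and metric repair.}
Comparing records on their shared features goes back at least to Gower~\cite{Gower} and Dixon~\cite{Dixon}, who also rescale by the number of shared features. Gower notes that missing values can destroy positive semidefiniteness. The unscaled partial distance is the distance between two axis-parallel affine subspaces, a model of incomplete data used for clustering in~\cite{LS}. Work on metric repair starts from a given dissimilarity and asks how few entries must change~\cite{GJ,FRV,CFLM}, or whether the repair restores the true geometry~\cite{EG}.\\

\noindent\textbf{Graph addressing.}
This is the closest earlier work. Graham and Pollak~\cite{GP} label the vertices of a connected unweighted graph by strings over $\{0,1,*\}$, so that the distance between two vertices is the number of positions in which one has a $0$ and the other a $1$. That number is a squared partial distance. Winkler~\cite{Winkler} proved their squashed cube conjecture, that length $n-1$ always suffices. Alon et al.~\cite{ACGKM} showed that almost all graphs need at most $n-(2-o(1))\log_2 n$. Our problem is a version of addressing with real symbols and real distances. Winkler's construction relies on unit edge lengths, and the eigenvalue lower bound of~\cite{GP} can never exceed $n$.\\

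\noindent\textbf{Other exact representations.}
Every $n$-point metric embeds isometrically in $\ell_\infty^{\,n}$ by the Fr\'echet embedding, and in a pseudo-Euclidean space of dimension less than $n$~\cite{Goldfarb}. Along with Winkler's theorem, these facts suggest a linear answer. On the other hand, Ball~\cite{Ball} showed that $n$ points of $\ell_p$, for $1\le p<2$, can need quadratic dimension for an isometric embedding.

\subsection{Our approach and contributions}

For metrics, the answer is neither linear nor quadratic. All logarithms below have base $2$.

\begin{itemize}
\item \emph{Every metric:} $\pdim(D)=O(n\log n)$, with no dependence on the ratio of the largest distance to the smallest (Theorem~\ref{thm:all}).
\item \emph{Almost every metric:} $\pdim(D)=(\frac14+o(1))n\log n$, so the first bound has the optimal order. Accuracy $n^{-\alpha}$ takes $(\frac\alpha2+o(1))n\log n$ coordinates for $\alpha\le\frac12$, and further accuracy is free to leading order (Theorem~\ref{thm:typical}).
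\item \emph{Arbitrary dissimilarities:} the maximum partial dimension is $n^2/4+O(n\log n)$ (Theorem~\ref{thm:nonmetric}).
\item \emph{Random masks:} if each entry is present independently with a fixed probability, as in the analysis of~\cite{GS}, then almost every metric takes dimension $2^{\Theta(n)}$ (Theorem~\ref{thm:random}).
\end{itemize}

The bounds for metrics come from one principle. The values in $X$ can adjust all the distances freely only by a relative amount of about $n^{-1/2}$. The leading $\frac12\log n$ binary digits of each of the $\binom n2$ distances must therefore be stored in the mask, which holds $n$ bits per coordinate.

Section II collects background. Section III proves the results on metrics. Section IV treats arbitrary dissimilarities and random masks.

\section{Background}

\subsection{Columns and stars}

A \emph{kernel} on a finite set $V$ is a symmetric real function on $V\times V$ that vanishes on the diagonal. Products, powers, quotients and inequalities of kernels are entrywise, and quotients are zero on the diagonal. In particular, $D^2$ is the matrix of squared distances.

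A \emph{column} is a map $x:V\to\R\cup\{*\}$. It contributes $(x_a-x_b)^2$ to the pair $ab$ if both entries are present, and zero otherwise. When we describe a column, all unspecified entries are missing.

\begin{defn}
For a kernel $W\ge0$, $\cost(W)$ is the least number of columns whose contributions sum to $W$.
\end{defn}

Thus $\pdim(D)=\cost(D^2)$. Cost is subadditive and is unchanged by positive scaling.

The \emph{star} with center $a$, leaf set $S\not\ni a$ and weight $w$ is the column equal to $\sqrt w$ at $a$ and $0$ on $S$. It contributes $w$ to each pair $ab$ with $b\in S$, and nothing to any other pair.

\begin{lemma}\label{lem:binary}
Fix $a\in V$ and numbers $t_b\in[0,T]$ for $b\ne a$. For every integer $L\ge1$, there are $L$ stars with center $a$ and weights at most $T$ whose total contribution to each pair $ab$ lies in $[t_b-T2^{-L},\,t_b]$.
\end{lemma}

\begin{proof}
Write $t_b/T=\sum_{j\ge1}\xi_{bj}2^{-j}$ with $\xi_{bj}\in\{0,1\}$. The $j$th star has weight $T2^{-j}$ and leaf set $\{b:\xi_{bj}=1\}$.
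\end{proof}

\subsection{Ultrametrics}

An \emph{ultrametric} is a kernel $u$, positive off the diagonal, with $u(a,b)\le\max\{u(a,c),u(c,b)\}$ for all $a,b,c$. For $R>0$, both $u\le R$ and $u<R$ are equivalence relations, and $u$ is constant between any two distinct classes. If $u(a,b)\ne u(a',b)$, then $u(a,a')$ equals the larger of the two.

\begin{defn}
For a kernel $f$, let $\|f\|_u$ be the least $\lambda\ge0$ such that, for all $a,a',b$,
\[
 |f(a,b)-f(a',b)|\le\lambda\,u(a,a').
\]
\end{defn}

Taking $b=a'$ gives $|f|\le\|f\|_u\,u$. So $\|\cdot\|_u$ is a norm. It does not increase on restriction to a subset, and $\|u\|_u\le1$.

\begin{lemma}\label{lem:square}
If $\rho$ is a metric with $\rho\le\lambda u$, then $\|\rho^2/u\|_u\le2\lambda^2$.
\end{lemma}

\begin{proof}
Let $f=\rho^2/u$, so that $0\le f\le\lambda^2u$, and let $a\neq a'$. If $u(a,b)\ne u(a',b)$, then $f(a,b)$ and $f(a',b)$ both lie in $[0,\lambda^2u(a,a')]$. Otherwise $u(a,b)=u(a',b)=R>0$, and
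\begin{align*}
 |f(a,b)-f(a',b)|&\le\rho(a,a')\,\frac{\rho(a,b)+\rho(a',b)}{R}\\
 &\le2\lambda^2u(a,a').
\end{align*}
\end{proof}

\subsection{Typical metrics and standard estimates}\label{sec:standard}

Let $N=\binom n2$, and identify kernels on $n$ points with vectors in $\R^N$. A \emph{uniformly random metric} is drawn from the normalized Lebesgue measure on the set of metrics with all distances at most $2$. We use ``almost every'' and ``with high probability'' for probability tending to $1$ as $n\to\infty$.

\begin{lemma}[Kozma, Meyerovitch, Peled and Samotij]\label{lem:kmps}
There are constants $C,c>0$ such that, with probability at least $1-Cn^{-c}$, all distances between distinct points in a uniformly random metric exceed $1-n^{-c}$.
\end{lemma}

This is Theorem 1.3 of~\cite{KMPS}. The metrics bounded by $2$ include the cube $[1,2]^N$, so they have volume at least $1$. The map $D\mapsto D^2$ is injective with Jacobian at least $1$ on $[\frac12,2]^N$. Hence a uniformly random metric satisfies
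\begin{equation}\label{eq:volume}
 \Pr[D^2\in\mathcal A]\le\vol(\mathcal A)+o(1),
\end{equation}
uniformly over measurable sets $\mathcal A\subset\R^N$.

We also use four standard facts, for which see~\cite{Vershynin}.
\begin{enumerate}
\item A Euclidean ball of radius $\theta n$ in $\R^N$ has volume at most $(\theta n\sqrt{2\pi e/N})^N\le(9\theta)^N$.
\item For $0<\theta\le1$, the unit ball of $\R^n$ has a $\theta$-net with at most $(3/\theta)^n$ points.
\item (Maurey's lemma~\cite{Pisier}.) A convex combination of vectors of Euclidean norm at most $b$ is within $b/\sqrt s$ of an average of $s$ of them, with repetition allowed.
\item If a random kernel on $n$ points has independent mean zero entries in $[-\delta,\delta]$ above the diagonal, then with positive probability its operator norm is at most $C_0\delta\sqrt n$. Here $C_0$ is an absolute constant.
\end{enumerate}

\section{Realizing metrics with missing data}

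We first describe the idea. Suppose that all distances are comparable. By Lemma~\ref{lem:binary}, $O(\log n)$ stars per point reproduce any prescribed kernel of that size up to a polynomially small error. We use stars for $D^2$ minus the squared distances of a small regular simplex. What is left is a slight perturbation of that simplex, which is still Euclidean and so costs at most $n$ more columns.

There are two difficulties. A general metric can have about $n$ widely separated scales, and we cannot afford to give each point a set of stars at each scale. Also, the binary construction wastes half of the mask, since each pair uses the stars of only one endpoint. We resolve these in turn, and then prove the lower bound.

\subsection{Every metric}

In place of the simplex we use an ultrametric $u$. The first lemma shows that $u^2$ can absorb any error that is small in the norm $\|\cdot\|_u$.

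\begin{lemma}\label{lem:absorb}
Let $u$ be an ultrametric on $m$ points, and let $e$ be a kernel with $\|e\|_u\le1/(2m)$. Then $\cost(u^2+ue)\le m\log m$.
\end{lemma}

\begin{proof}
We use induction on $m$. The case $m=1$ is trivial. Let $m\ge2$, put $\lambda=1/(2m)$, and let $R=\max u$. Let $S$ be a smallest class of the relation $u<R$, and let $H$ be its complement. Then $s=|S|\le m/2$, and $u=R$ on $S\times H$.

For each $a\in S$, define a column $x^a$ by
\[
 x^a_a=0,\qquad x^a_b=\sqrt{R^2+R\,e(a,b)}\quad(b\in H).
\]
Since $|e(a,b)|\le R/4$, each $x^a_b$ with $b\in H$ is real and at least $R/2$. These columns contribute exactly $u^2+ue$ on $S\times H$, and nothing within $S$. For $b,b'\in H$,
\[
 |x^a_b-x^a_{b'}|=\frac{R\,|e(a,b)-e(a,b')|}{x^a_b+x^a_{b'}}\le\lambda\,u(b,b').
\]
By Lemma~\ref{lem:square}, the contribution of $x^a$ within $H$ is $ug_a$ for a kernel $g_a$ with $\|g_a\|_u\le2\lambda^2$.

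It remains to produce $u^2+ue$ on $S$ and $u^2+ue'$ on $H$, where $e'=e-\sum_{a\in S}g_a$. On $H$ we have
\[
 \|e'\|_u\le\lambda+2s\lambda^2=\frac{m+s}{2m^2}\le\frac1{2(m-s)}.
\]
So the induction hypothesis applies to both sets. Using separate columns for the two, the total is at most
\[
 s+s\log s+(m-s)\log(m-s)\le m\log m,
\]
because $1+\log s\le\log m$.
\end{proof}

Next we approximate a kernel with small error relative to an ultrametric. The saving comes from letting distant clusters share columns. Splitting the scales into residue classes is a standard device, used for example by Assouad~\cite{Assouad}.

\begin{lemma}\label{lem:relative}
Let $v$ be an ultrametric on $m$ points, let $0\le W\le v$, and let $0<\epsilon\le\frac12$. There is a kernel $\widetilde W$ of cost $O(m\log(m/\epsilon))$ with $|\widetilde W-W|\le\epsilon v$.
\end{lemma}

\begin{proof}
Let $t$ be the least positive integer with $2^t\ge4tm/\epsilon$, and put $\beta=2^t$. Then $t=O(\log(m/\epsilon))$. A pair has \emph{level} $\ell$ if $\beta^{\ell-1}<v\le\beta^\ell$ on that pair. Split $W$ into its parts on even and odd levels. It suffices to approximate each part within $\epsilon v/2$, so we may assume that $W$ is supported on levels of one parity.

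We claim the following for every $\ell$ of that parity. If $U$ is a nonempty set of diameter at most $\beta^{\ell+1}$, then some list of $2t(|U|-1)$ columns on $U$, with present entries in $[0,\beta^{\ell/2}]$, approximates $W$ on $U$ within $\epsilon v/2$. For large $\ell$, this proves the lemma. For very negative $\ell$, the set $U$ is a single point and the claim is trivial. We proceed by induction in steps of two.

Let $U_1,\dots,U_k$ be the classes of the relation $v\le\beta^{\ell-1}$ on $U$, with $U_1$ the largest. Apply the claim for $\ell-2$ to each class. Pad each list with empty columns to length $2t(|U_1|-1)$, and for each $j$ merge the $j$th columns of all the lists into one column on $U$. Contributions within each class are unchanged. A pair in different classes receives an excess of at most
\[
 2tm\beta^{\ell-2}\le(2tm/\beta)\,v\le\epsilon v/2.
\]

A pair in different classes has level $\ell$ or $\ell+1$, so by parity $W\le\beta^\ell$ on it. Assign each such pair to one of its endpoints outside $U_1$. At every point outside $U_1$, apply Lemma~\ref{lem:binary} with $T=\beta^\ell$ and $L=2t$, with target $W$ on its assigned pairs and target zero on the others. These stars fall short of $W$ by at most $\beta^{\ell-2}\le\epsilon v/2$.

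The excess and the shortfall have opposite signs, so the total error is at most $\epsilon v/2$. All present entries lie in $[0,\beta^{\ell/2}]$, and the number of columns is
\[
 2t(|U_1|-1)+2t(|U|-|U_1|)=2t(|U|-1).
\]
\end{proof}

Small relative error is not enough for Lemma~\ref{lem:absorb}. If $a$ and $a'$ are very close, then their errors toward a distant point must agree at the scale of $u(a,a')$. We obtain this stronger approximation by encoding differences along the cluster hierarchy, an idea also used in metric compression~\cite{IW}.

\begin{lemma}\label{lem:lipschitz}
Let $u$ be an ultrametric on $n\ge2$ points, let $f\ge0$ satisfy $\|f\|_u\le1$, and let $0<\epsilon\le\frac12$. There is a kernel $\tilde f$ with $\|\tilde f-f\|_u\le\epsilon$ and $\cost(u\tilde f)=O(n\log(n/\epsilon))$.
\end{lemma}

\begin{proof}
Put $K=4n^2/\epsilon$. For $\ell\in\Z$, let $\cP_\ell$ be the partition given by the relation $u\le K^\ell$. Let $f_\ell(a,b)$ be the minimum of $f$ on $A\times B$, where $A,B\in\cP_\ell$ contain $a,b$. Then $f_\ell=f$ for very negative $\ell$, $f_\ell=0$ for large $\ell$, and
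\[
 f-2K^\ell\le f_\ell\le f_{\ell-1}\le f.
\]
Hence the kernels $h_\ell=f_{\ell-1}-f_\ell$ satisfy
\[
 f=\sum_\ell h_\ell,\qquad 0\le h_\ell\le2K^\ell.
\]
We have $h_\ell=0$ unless $\cP_{\ell-1}\ne\cP_\ell$, which happens for fewer than $n$ values of $\ell$. Fix one such value.

The kernel $h_\ell$ depends only on the blocks of $\cP_{\ell-1}$, and $u$ induces an ultrametric on these blocks. We build columns on the blocks and give each point the entry of its block. Call a block \emph{isolated} if it is also a block of $\cP_{\ell+1}$, and \emph{active} otherwise. The number $m_\ell$ of active blocks is at most $2(|\cP_{\ell-1}|-|\cP_{\ell+1}|)$, so
\begin{equation}\label{eq:active}
 \sum_\ell m_\ell\le4n.
\end{equation}
There are three kinds of pairs of distinct blocks.

\textbf{Case 1: both are active.} Apply Lemma~\ref{lem:relative} on the active blocks, with $W=uh_\ell$, $v=2K^\ell u$ and accuracy $K^{-2}$. This uses $O(m_\ell\log K)$ columns and approximates $uh_\ell$ within $2K^{\ell-2}u$. These columns are missing on all isolated blocks.

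\textbf{Case 2: one is active and one is isolated.} Put $L=\lceil2\log K\rceil$ and $w_j=2K^\ell2^{-j}$ for $1\le j\le L$. For $A$ active and $B$ isolated, binary expansion gives a set $J(A,B)$ of indices with
\[
 \Big|h_\ell(A,B)-\sum_{j\in J(A,B)}w_j\Big|\le2K^{\ell-2}.
\]
For each active $A$ and each $j$, take the column equal to $0$ on $A$ and to $\sqrt{w_j\,u(A,B)}$ on each isolated $B$ with $j\in J(A,B)$. These $m_\ell L$ columns approximate $uh_\ell$ within $2K^{\ell-2}u$ on the pairs of this case. They contribute nothing to the pairs of Case 1.

\textbf{Case 3: both are isolated.} Here $h_\ell=0$, since both blocks belong to $\cP_\ell$. The columns of Case 2 do contribute to such a pair $B,B'$. Since $(\sqrt y-\sqrt z)^2\le|y-z|$, the column indexed by $A$ and $j$ contributes at most
\[
 w_j\,|u(A,B)-u(A,B')|\le w_j\,u(B,B').
\]
The sum over $A$ and $j$ is at most $2nK^\ell u(B,B')$.

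Altogether, the columns for this $\ell$ produce $u(h_\ell+e_\ell+e'_\ell)$, where $e_\ell$ is the error from the first two cases and $e'_\ell$ is the error from the third. The kernel $e_\ell$ depends only on the blocks of $\cP_{\ell-1}$, which are more than $K^{\ell-1}$ apart, and $|e_\ell|\le2K^{\ell-2}$. Thus $\|e_\ell\|_u\le4/K$.

Every block of $\cP_{\ell+1}$ is either an isolated block or a union of active blocks. So $e'_\ell$ depends only on the blocks of $\cP_{\ell+1}$, which are more than $K^{\ell+1}$ apart. Since $0\le e'_\ell\le2nK^\ell$, we get $\|e'_\ell\|_u\le2n/K$.

Let $u\tilde f$ be the kernel of all the columns, over all $\ell$. Then $\|\tilde f-f\|_u\le n(4+2n)/K\le\epsilon$. By~\eqref{eq:active}, there are $O(n\log K)$ columns.
\end{proof}

\begin{thm}\label{thm:all}
There is an absolute constant $C$ such that every metric $D$ on $n\ge2$ points satisfies $\pdim(D)\le Cn\log n$.
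\end{thm}

\begin{proof}
Points at distance zero can be given identical rows, so we may assume that $D$ is positive off the diagonal. Let $u(a,b)$ be the minimum, over paths from $a$ to $b$, of the longest step of the path. This is the single linkage ultrametric. The triangle inequality gives $u\le D\le nu$.

Put $f=D^2/u-u$. Then $f\ge0$, and Lemma~\ref{lem:square} gives $\|f\|_u\le2n^2+1\le3n^2$. Apply Lemma~\ref{lem:lipschitz} to $f/(3n^2)$ with $\epsilon=1/(6n^3)$, and scale back. We obtain $\tilde f$ with
\[
 \cost(u\tilde f)=O(n\log n),\qquad\|f-\tilde f\|_u\le\frac1{2n}.
\]
Now
\[
 D^2=u\tilde f+\big(u^2+u(f-\tilde f)\big),
\]
and the second term costs at most $n\log n$ by Lemma~\ref{lem:absorb}.
\end{proof}

\subsection{The sharp upper bound}

To use the whole mask, each pair must draw half of its digits from each endpoint. We arrange this by giving the stars random weights. Erd\H{o}s and R\'enyi~\cite{ER} showed that the subset sums of slightly more than $\log M$ random elements cover an abelian group of order $M$. We need a very small failure probability, so we include a proof. Its middle case uses the subadditivity argument of Erd\H{o}s and Heilbronn~\cite{EH}.

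\begin{lemma}\label{lem:subset}
Fix $0<\eta\le1$ and $\gamma>0$. For every large enough prime $M$, the subset sums of $m\ge(1+\eta)\log M$ independent uniform elements of $\Z_M$ cover $\Z_M$ with probability at least $1-M^{-\gamma}$.
\end{lemma}

\begin{proof}
We may assume $m=\lceil(1+\eta)\log M\rceil\le3\log M$. Let $\kappa\in(0,\frac14)$ be a small constant depending on $\eta$ and $\gamma$. Reveal the elements one at a time. Suppose that the current set $\Sigma$ of subset sums has density $\sigma$. The next element $w$ increases the density by
\[
 \lambda(w)=|(\Sigma+w)\setminus\Sigma|/M,
\]
which has mean $\sigma(1-\sigma)$. We define when the step is \emph{good}, and check that it is bad with conditional probability at most $\kappa$.

\textbf{Case 1: $\sigma\le\kappa^2$.} The step is good if $\lambda\ge(1-\kappa)\sigma$. The variable $\sigma-\lambda$ is nonnegative with mean $\sigma^2$, so Markov's inequality gives the bound.

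\textbf{Case 2: $\kappa^2<\sigma<1-\kappa^2$.} The step is good if $\lambda\ge\kappa^3/6$. Suppose that the set $T$ of bad elements has $|T|>\kappa M$, and let $h=\lceil2/\kappa\rceil\le3/\kappa$. By the Cauchy--Davenport theorem, the $h$-fold sumset of $T$ has at least $\min\{M,h(|T|-1)+1\}$ elements, which equals $M$ once $\kappa M\ge2$. Since $\lambda(w+w')\le\lambda(w)+\lambda(w')$, we get $\lambda<\kappa^2/2$ everywhere. This contradicts $\sigma(1-\sigma)\ge\kappa^2/2$.

\textbf{Case 3: $\sigma\ge1-\kappa^2$.} The step is good if $1-\sigma-\lambda\le\kappa(1-\sigma)$. The left side is nonnegative with mean $(1-\sigma)^2$, so Markov's inequality applies again.

The density starts at $1/M$ and never decreases. Hence it reaches $1$ after at most
\[
 \frac{\log M}{\log(2-\kappa)}+\frac{6}{\kappa^3}+\frac{\log M}{\log(1/\kappa)}+3
\]
good steps. For small $\kappa$ and large $M$, this is at most $(1+\eta/2)\log M$. Failure therefore requires at least $(\eta/2)\log M$ bad steps. A union bound over their positions gives probability at most
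\[
 2^m\kappa^{(\eta/2)\log M}\le M^{3-(\eta/2)\log(1/\kappa)},
\]
which is at most $M^{-\gamma}$ for small $\kappa$.
\end{proof}

\begin{lemma}\label{lem:upper}
Fix $0<\alpha\le\frac12$. If a dissimilarity $D$ has all off-diagonal entries in $[1,\Phi]$, then
\[
 \pdim_{n^{-\alpha}}(D)\le\Big(\frac\alpha2+o(1)\Big)n\log n+2n\log\Phi,
\]
where the $o(1)$ does not depend on $D$ or $\Phi$. For $\alpha=\frac12$, the same bound holds for $\pdim(D)$.
\end{lemma}

\begin{proof}
Fix $0<\eta\le1$. Choose a prime $M\in[n^\alpha,2n^\alpha]$, and put
\[
 k=\Big\lceil\frac{1+\eta}2\log M\Big\rceil,\qquad\delta=\frac1{4kM}.
\]
Give each point $k$ independent uniform weights from $\{0,\dots,M-1\}$. Apply Lemma~\ref{lem:subset} with $\gamma=3/\alpha$ and take a union bound over pairs. For large $n$, we can fix the weights so that, for every pair of points, the subset sums of their $2k$ weights cover $\Z_M$.

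Independently for $i<j$, round $(D_{ij}^2-\frac12)/\delta$ up or down to an integer $t_{ij}$, so that its expectation is unchanged. Then $2kM\le t_{ij}\le4kM\Phi^2$, and
\[
 D_{ij}^2=\delta t_{ij}+\tfrac12+E_{ij}\qquad(i\ne j),
\]
where $E$ is a kernel with independent mean zero entries in $[-\delta,\delta]$.

For each pair $ij$, select a subset of its $2k$ weights with sum $s_{ij}\equiv t_{ij}\pmod M$. For each weight of each point $i$, make a star of that weight with center $i$. Its leaves are the points $j$ for which the pair $ij$ selected it. These $nk$ stars produce the kernel $s$.

Since $s_{ij}\le2kM\le t_{ij}$, the number $(t_{ij}-s_{ij})/M$ is an integer in $[0,4k\Phi^2]$. Its binary digits are supplied by stars of weights $M,2M,4M,\dots$ with center $\min\{i,j\}$. Hence
\[
 \cost(\delta t)\le n\big(k+1+\log(4k\Phi^2)\big).
\]

The kernel equal to $\frac12$ off the diagonal comes from a regular simplex and costs at most $n$. Adding it to $\delta t$ gives $D'^2$ for a dissimilarity $D'$ with $|D'^2-D^2|\le\delta$. As $D\ge1$ off the diagonal, $|D'-D|\le\delta\le n^{-\alpha}$. Since $\eta$ is arbitrary, the first claim follows.

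Now let $\alpha=\frac12$. Then $C_0\delta\sqrt n\le C_0/k\le\frac12$ for large $n$, so by Section~\ref{sec:standard} we can fix the rounding so that $E$ has operator norm at most $\frac12$. The matrix $\frac14I-\frac12E$ is then the Gram matrix of $n$ vectors in $\R^n$. Their squared distances are $\frac12+E_{ij}$. Using these vectors in place of the simplex produces $D^2$ exactly.
\end{proof}

\subsection{The lower bound}

We now show that, once the mask is fixed, the values carry little information about the leading digits of the distances.

\begin{lemma}\label{lem:cover}
Let $Q$ be an $n\times d$ mask with at least $\tau n$ ones in every column, where $\tau>0$, and let $r\ge1$ be an integer. The set
\[
 \{D(X,Q)^2:\ X\in\R^{n\times d},\ D(X,Q)\le3\}\subset\R^N
\]
can be covered by $\big(3\sqrt r\,(nd+1)\big)^{nr}$ or fewer Euclidean balls of radius $35n/(\tau\sqrt r)$.
\end{lemma}

\begin{proof}
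Let $W=D(X,Q)^2$ be in the set. Translate each column so that its present entries have mean zero, and set its missing entries to zero. This does not change $W$. If column $c$ has $m_c$ present entries, then
\[
 \sum_cm_c\sum_iX_{ic}^2=\sum_{i<j}W_{ij}\le\frac{9n^2}2.
\]
So $\sum_{i,c}X_{ic}^2\le T$, where $T=5n/\tau$.

Let $Z_{ic}$ be the kernel of the star with weight $1$, center $i$ and leaf set $\{j\ne i:Q_{jc}=1\}$. It depends only on $Q$ and has norm at most $\sqrt n$. Expanding the squares shows that, off the diagonal,
\[
 W=\sum_{i,c}X_{ic}^2Z_{ic}-2XX^{\top}.
\]

The first term is $T$ times a convex combination of $0$ and the $Z_{ic}$. By Maurey's lemma with $s=nr$, it is within $T/\sqrt r$ of one of at most $(nd+1)^{nr}$ points that do not depend on $X$.

The matrix $XX^\top$ is positive semidefinite with trace at most $T$. So it is $T$ times a convex combination of matrices $yy^\top$, with $y$ in the unit ball of $\R^n$. By Maurey's lemma with $s=r$, it is within $T/\sqrt r$, in Frobenius norm, of $T$ times an average of $r$ such matrices. Moving each $y$ to a fixed $r^{-1/2}$-net of the ball adds an error of at most $2T/\sqrt r$ and leaves at most $(3\sqrt r)^{nr}$ possibilities.

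The total error in $W$ is at most $(1+2\cdot3)T/\sqrt r=35n/(\tau\sqrt r)$.
\end{proof}

\begin{thm}\label{thm:typical}
Let $D$ be a uniformly random metric on $n$ points, and fix $\alpha>0$. With high probability,
\begin{align*}
 \pdim(D)&=\Big(\frac14+o(1)\Big)n\log n,\\
 \pdim_{n^{-\alpha}}(D)&=\Big(\min\Big\{\frac\alpha2,\frac14\Big\}+o(1)\Big)n\log n.
\end{align*}
\end{thm}

\begin{proof}
Since $\pdim_\epsilon$ is nonincreasing in $\epsilon$ and $\pdim=\pdim_0$, it suffices to prove the second formula for $\alpha\le\frac12$ and the upper bound in the first. By Lemma~\ref{lem:kmps}, with high probability $2D$ has off-diagonal entries in $[1,4]$. Lemma~\ref{lem:upper} then gives both upper bounds.

For the lower bound, let $\alpha\le\frac12$ and $d\le n\log n$. Suppose that $\pdim_{n^{-\alpha}}(D)\le d$. After padding with empty columns, there is an $n\times d$ data set whose partial distance matrix $D'$ satisfies $D'\le3$ and $|D'^2-D^2|\le5n^{-\alpha}$.

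There are $2^{nd}$ masks. Fix one, and put $\tau=(\log n)^{-2}$. We treat its columns in two groups.

\textbf{Columns with fewer than $\tau n$ present entries.} Translate each one so that its entries lie in $[0,3]$, and round them down to multiples of $n^{-3}$. This changes each entry of $D'^2$ by at most $6dn^{-3}=O(1/n)$. The number of possible outcomes is at most
\[
 (3n^3+1)^{\tau nd}=2^{O(n^2)}.
\]

\textbf{The remaining columns.} Their partial distances are also at most $3$. Apply Lemma~\ref{lem:cover} with $r=\lceil n/\log n\rceil$. Their kernel lies in one of $2^{O(n^2)}$ fixed balls of radius $O(n^{1/2}(\log n)^{5/2})$.

It follows that $D^2$ lies in a fixed union of $2^{nd+O(n^2)}$ balls of radius $\theta n$, where $\theta=O(n^{-\alpha}(\log n)^{5/2})$. Each ball has volume at most $(9\theta)^N$. So the logarithm of the volume of the union is at most
\[
 nd-\frac\alpha2\,n^2\log n+O(n^2\log\log n).
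\]
This tends to $-\infty$ for $d=\lfloor\frac\alpha2n\log n-C_1n\log\log n\rfloor$, if $C_1$ is a large constant. By~\eqref{eq:volume}, $\pdim_{n^{-\alpha}}(D)>d$ with high probability.
\end{proof}

These theorems concern the partial distances before repair. For exact realization, the repair step does not change the answer.

\begin{cor}
Every metric on $n$ points is the matrix that {\sc MR-Missing} passes to {\sc Isomap} for some input of dimension $O(n\log n)$. For almost every metric, the least such dimension is $(\frac14+o(1))n\log n$.
\end{cor}

\begin{proof}
Each change made by {\sc IOMR-Fixed} raises a distance $D_{ik}=D_{ki}$ to $D_{ij}-D_{jk}$, for distinct $i,j,k$. So it leaves a metric unchanged, and Theorem~\ref{thm:all} gives the first claim. If it changes anything, then its last change leaves a triangle inequality tight. A uniformly random metric almost surely has no tight triangle, so it can be the output only if it was the input. Theorem~\ref{thm:typical} gives the second claim.
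\end{proof}

\begin{rem}
In graph addressing, the \emph{squared} partial distances are required to equal a metric $\rho$. The same bounds hold in that convention. Theorem~\ref{thm:all} applies because $\sqrt\rho$ is a metric. For $\rho$ uniform in $[1,2]^N$, Lemma~\ref{lem:upper} and the volume estimate above give $\cost(\rho)=(\frac14+o(1))n\log n$ with high probability. Thus, for real distances and real symbols, Winkler's linear bound fails by exactly a factor of order $\log n$.
\end{rem}

\section{Broken metrics and random masks}

Theorem~\ref{thm:all} relies on the triangle inequality and on the freedom to choose the mask. We now remove each of these.

\subsection{Arbitrary dissimilarities}

The upper bound below deletes two points at a time, as in the bound of Erd\H{o}s, Goodman and P\'osa~\cite{EGP} for covering a graph by edges and triangles.

\begin{thm}\label{thm:nonmetric}
Over all dissimilarities $D$ on $n$ points,
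\[
 \Big\lfloor\frac{n^2}4\Big\rfloor\le\max_D\,\pdim(D)\le\Big\lfloor\frac{n^2}4\Big\rfloor+n\lceil\log n\rceil.
\]
\end{thm}

\begin{proof}
For the lower bound, split the points into sets $A$ and $B$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $D$ vanish within each set, and let the entries of $D^2$ on $A\times B$ be positive and linearly independent over $\mathbb Q$. In any realization, each column is constant on its present entries in $A$, and likewise in $B$. So column $c$ contributes either $0$ or a single number $w_c$ to each pair. The rational span of the $w_c$ contains $\lfloor n^2/4\rfloor$ independent numbers, so there are at least that many columns.

For the upper bound, let $n\ge2$, let $ab$ be a pair with the largest value $T=D_{ab}^2$, and put $L=\lceil\log n\rceil$. Apply Lemma~\ref{lem:binary} at $a$ and at $b$, with target zero on $ab$ and target $D^2$ on the other pairs. For each point $j\notin\{a,b\}$, the amounts $r_{aj}$ and $r_{bj}$ that remain to be supplied lie in $[0,T/n]$. The column
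\[
 x_j=0,\qquad x_a=\sqrt{r_{aj}},\qquad x_b=\sqrt{r_{bj}}
\]
supplies both, and contributes at most $T/n$ to $ab$. These $n-2$ columns contribute at most $T$ to $ab$, so one more column on $\{a,b\}$ completes that pair.

We have used $n-1+2L$ columns to produce every pair that meets $\{a,b\}$, without affecting any other pair. Delete $a$ and $b$ and continue until at most one point is left. The bound follows from $\lfloor n^2/4\rfloor-\lfloor(n-2)^2/4\rfloor=n-1$.
\end{proof}

The zeros and the irrational numbers in the lower bound are inessential. The matrices with $\pdim\le d$ form a closed set, since there are finitely many masks and each column can be translated into $[0,\max D]$. So the lower bound also holds for every dissimilarity close enough to the example.

\subsection{Entries missing at random}

In the next theorem the values may be chosen after seeing both the mask and the target metric.

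\begin{thm}\label{thm:random}
Fix $0<p<1$. There are constants $c,C>0$ with the following property. Let $Q$ be an $n\times d$ mask whose entries independently equal $1$ with probability $p$, and let $D$ be an independent uniformly random metric.
\begin{enumerate}
\item If $d\le2^{cn}$, then with high probability no $X$ satisfies $\max_{i,j}|D(X,Q)_{ij}-D_{ij}|\le c$.
\item If $d\ge2^{Cn}$, then with high probability every dissimilarity equals $D(X,Q)$ for some $X$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $\tau=p/2$, and fix an integer $r$ with $35/(\tau\sqrt r)\le1/36$. Let $c=\min\{1/180,\ 1/(4r),\ p^2/2\}$, and suppose $d\le2^{cn}$. By Hoeffding's inequality, every column has at least $\tau n$ ones, except with probability at most $de^{-p^2n/2}=o(1)$. Condition on such a mask.

If $D'=D(X,Q)$ is within $c$ of $D$, then $D'\le3$ and $|D'^2-D^2|\le5c\le1/36$. By Lemma~\ref{lem:cover}, $D^2$ lies in a union of $2^{crn^2+O(n\log n)}$ balls of radius $n/18$ that depends only on $Q$. Its volume is at most
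\[
 2^{n^2/4+O(n\log n)}\,2^{-N}=o(1),
\]
and~\eqref{eq:volume} proves the first claim.

A column is present on exactly a given pair of points with probability $p^2(1-p)^{n-2}$. If $C$ is large and $d\ge2^{Cn}$, then with high probability every pair has such a column. Use one for each pair to set its distance, and make all other columns constant.
\end{proof}

\section{Conclusion and Future Work}

An incomplete data set with $O(n\log n)$ features can have any metric as its partial distance matrix, and this order is optimal. In that dimension, passing the repair step of {\sc MR-Missing} unchanged tells us nothing about the distances beyond the triangle inequality. The effect depends on a structured pattern of missing entries, since a random pattern needs exponentially many features to imitate a typical metric.

Two questions remain. We found the leading constant for typical metrics and for the worst dissimilarities, but only the order of growth for the worst metrics. By Lemma~\ref{lem:upper}, a metric with a constant larger than $\frac14$ would need a polynomially large ratio between its nonzero distances, and we do not know whether one exists. It would also be interesting to determine the partial dimension when each distance is rescaled by the number of shared coordinates, as in~\cite{Gower,Dixon}, or when the Euclidean norm is replaced by $\ell_1$.

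\begin{thebibliography}{99}

\bibitem{TSL} J.~B. Tenenbaum, V.~de Silva, and J.~C. Langford, ``A global geometric framework for nonlinear dimensionality reduction,'' \emph{Science}, vol.~290, 2000.

\bibitem{GS} A.~C. Gilbert and R.~Sonthalia, ``Unsupervised metric learning in presence of missing data,'' arXiv:1807.07610, 2018.

\bibitem{GJ} A.~C. Gilbert and L.~Jain, ``If it ain't broke, don't fix it: Sparse metric repair,'' arXiv:1710.10655, 2017.

\bibitem{Gower} J.~C. Gower, ``A general coefficient of similarity and some of its properties,'' \emph{Biometrics}, vol.~27, 1971.

\bibitem{Dixon} J.~K. Dixon, ``Pattern recognition with partly missing data,'' \emph{IEEE Trans. Systems, Man, and Cybernetics}, vol.~9, 1979.

\bibitem{LS} E.~Lee and L.~J. Schulman, ``Clustering affine subspaces: Hardness and algorithms,'' in \emph{Proc. SODA}, 2013.

\bibitem{FRV} C.~Fan, B.~Raichel, and G.~Van Buskirk, ``Metric violation distance: Hardness and approximation,'' in \emph{Proc. SODA}, 2018.

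\bibitem{CFLM} V.~Cohen-Addad, C.~Fan, E.~Lee, and A.~de Mesmay, ``Fitting metrics and ultrametrics with minimum disagreements,'' in \emph{Proc. FOCS}, 2022.

\bibitem{EG} A.~Etgar and A.~C. Gilbert, ``Metric repair is two problems: Which edges, and what weights,'' arXiv:2608.07715, 2026.

\bibitem{GP} R.~L. Graham and H.~O. Pollak, ``On the addressing problem for loop switching,'' \emph{Bell System Tech. J.}, vol.~50, 1971.

\bibitem{Winkler} P.~M. Winkler, ``Proof of the squashed cube conjecture,'' \emph{Combinatorica}, vol.~3, 1983.

\bibitem{ACGKM} N.~Alon, S.~M. Cioab\u{a}, B.~D. Gilbert, J.~H. Koolen, and B.~D. McKay, ``Addressing Johnson graphs, complete multipartite graphs, odd cycles and random graphs,'' arXiv:1808.04757, 2018.

\bibitem{Goldfarb} L.~Goldfarb, ``A unified approach to pattern recognition,'' \emph{Pattern Recognition}, vol.~17, 1984.

\bibitem{Ball} K.~Ball, ``Isometric embedding in $l_p$-spaces,'' \emph{European J. Combin.}, vol.~11, 1990.

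\bibitem{KMPS} G.~Kozma, T.~Meyerovitch, R.~Peled, and W.~Samotij, ``What does a typical metric space look like?'' arXiv:2104.01689, 2021.

\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{Pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--81.

\bibitem{Assouad} P.~Assouad, ``Plongements lipschitziens dans $\R^n$,'' \emph{Bull. Soc. Math. France}, vol.~111, 1983.

\bibitem{IW} P.~Indyk and T.~Wagner, ``Near-optimal (Euclidean) metric compression,'' in \emph{Proc. SODA}, 2017.

\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi, ``Probabilistic methods in group theory,'' \emph{J. Analyse Math.}, vol.~14, 1965.

\bibitem{EH} P.~Erd\H{o}s and H.~Heilbronn, ``On the addition of residue classes mod $p$,'' \emph{Acta Arith.}, vol.~9, 1964.

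\bibitem{EGP} P.~Erd\H{o}s, A.~W. Goodman, and L.~P\'osa, ``The representation of a graph by set intersections,'' \emph{Canad. J. Math.}, vol.~18, 1966.

\end{thebibliography}

\end{document}
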